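# On the exponent of sabotage games: tight bounds for what-if encodings and, under SETH, for all algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sabotage game, a traveler crosses a network while a mobile saboteur deletes up to $m$ of its nodes. Raju, Bakirtzis, and Topcu solve these games by translating them into reachability games, which also answer what-if questions about nodes that are already compromised. We determine how small such a translation can be. When deletions are visible, $6N^{m+1}$ positions suffice for a network with $N$ vertices and edges, and some networks require $(N/(m\log N)^{O(1)})^{m+1}$. The lower bound uses no complexity assumption. It covers every translation into a reachability, Büchi, parity, or mean-payoff game in which compromising a node disables the positions labeled by that node. For fixed $m$, the exponent $m+1$ is also optimal for arbitrary algorithms under the strong exponential time hypothesis (SETH). With an unlimited budget or one hidden deletion, these translations can need $2^{N^{\Omega(1)}}$ positions. Finally, for an unlimited budget or a traveler who cannot see deletions, we lower the known cubic bound on the number of rounds to a tight quadratic one.

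## I. Introduction

Games on graphs let a network operator check that a service stays available however an adversary behaves. Sabotage games [2] model adversaries who damage the network itself. Raju, Bakirtzis, and Topcu [1] adapt them to network security by giving the saboteur her own edges and a budget $m$, and by limiting what the traveler observes.

Their main positive result concerns the saboteur, who plays the role of a defender. If $m$ is fixed and deletions are visible, the game reduces to a reachability game of polynomial size. They point out a further benefit of this reduction: the resulting game tells the operator what happens when some nodes are compromised in advance.

The degree of the polynomial grows with $m$, so it decides which networks can be analyzed. One could try to lower it with a better reduction, or by reducing to a more expressive game, such as a parity or mean-payoff game. The hardness results in [1] do not exclude either possibility, because they concern unlimited budgets or hidden deletions. We show that the degree can be brought down to $m+1$ and that neither approach takes it further.

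**Contributions**

Let $n$ be the number of vertices and $N$ the number of vertices and edges together. Table I summarizes the results.

1. With visible deletions, every game has a what-if encoding (Definition 3) with at most $6n^{m+1}$ positions. For fixed $m$, the game can be solved in time $O(n^mN)$ (Theorem 1).
2. For every fixed $m\ge1$ and $\eta>0$, no algorithm solves these games in time $O(N^{m+1-\eta})$ unless SETH fails (Theorem 2).
3. Unconditionally, what-if encodings need $(N/(m\log N)^{O(1)})^{m+1}$ positions in the worst case (Theorem 3). This is our main result. It puts no limit on the number of moves, the priorities, the weights, or the time spent building the encoding.
4. With an unlimited budget, or with unobservable deletions, a winning traveler needs at most $n^2$ rounds, and sometimes needs $\Omega(n^2)$ (Theorem 4). The QBF encoding of [1] uses a bound of $O(n^3)$.

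**Table I.** Worst-case bounds against one saboteur. The budget is fixed in the first two rows, and $\tilde\Omega$ hides polylogarithmic factors.

| Setting | Quantity | Upper bound | Lower bound |
|---|---|---|---|
| Visible deletions | Encoding size | $O(N^{m+1})$ | $\tilde\Omega(N^{m+1})$ |
| Visible deletions | Running time | $O(N^{m+1})$ | $N^{m+1-o(1)}$ under SETH |
| Unlimited budget or unobservable deletions | Rounds | $n^2$ | $\Omega(n^2)$ |

## II. Sabotage games and their encodings

We use the model of [1] with the reachability objective. Logarithms are in base 2.

**Definition 1 (Sabotage game).** A sabotage game is a tuple $G=\langle V,E_T,E_B,\iota_T,\iota_B,m,Obs,F\rangle$. The traveler starts at $\iota_T$ and the saboteur at $\iota_B$. Each round has two parts.

- The traveler moves along a directed edge of $E_T$. He loses if he cannot move or enters a marked vertex, and wins if he enters $F$.
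- The saboteur moves along a directed edge $(b,b')\in E_B$. She may mark (delete) either or both of $b,b'$, excluding the traveler's vertex and the vertices of $F$. She marks at most $m$ vertices in the whole play.

Every vertex has an outgoing edge in $E_B$. The traveler loses infinite plays. At vertex $t$ he sees the saboteur's location and the marks in $Obs(t)$. He *wins $G$* if some deterministic strategy based on these observations wins every play. The *size* of $G$ is $|G|=|V|+|E_T|+|E_B|$.

We keep the names used in [1] for the three kinds of observation:

- **(T1)** $Obs(t)=V$.
- **(T2)** $Obs(t)=\emptyset$.
- **(T3)** $Obs(t)$ consists of the vertices joined to $t$ by a traveler edge.

A *what-if query* is a set $D\subseteq V\setminus(F\cup\{\iota_T\})$ of compromised nodes. It asks who wins the game $G-D$, obtained by removing the traveler's edges into $D$. Both players know $D$, and it is not charged to the budget.

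An *arena* is a finite directed graph of *positions* and *moves*, with an initial position. Each position belongs to one of two players, Max and Min, and each move has a color. A player who cannot move loses. Max wins an infinite play if its color sequence lies in a given set $W$, the *objective*. A strategy is *positional* if its choice depends only on the current position.

**Definition 2 (Positional objective).** An objective $W$ is *positional* if the following hold.

1. In every arena, one of the players has a positional winning strategy from the initial position.
2. There is a *blank* color such that inserting two blanks before every letter of a sequence does not change its membership in $W$.

Reachability is the case $W=\emptyset$, with the targets as dead ends of Min. Büchi and parity objectives are positional [4], with the least significant priority as the blank. So is nonnegative mean payoff with arbitrary weights [5], with weight zero as the blank.

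**Definition 3 (What-if encoding).** Let $\mathcal A$ be an arena with a positional objective, in which each position may carry one vertex of $G$ as a label. Let $\mathcal A-D$ be the arena in which every position with a label in $D$ becomes a dead end of Max. We call $\mathcal A$ a *what-if encoding* of $G$ if, for every query $D$, Max wins $\mathcal A-D$ exactly when the traveler wins $G-D$.

**Remark 1.** Definition 3 is our formalization of the what-if analysis suggested in [1]. Their construction for visible deletions satisfies it when each position is labeled by the traveler's location. In general, positions need not correspond to configurations of $G$ at all. Some requirement of this kind is necessary, since an unrestricted reduction could solve $G$ and output a single position.

## III. Solving sabotage games with a limited budget

### A. A smaller arena

The arena of [1] records both locations and the marked set, which gives order $n^{m+2}$ positions for fixed $m$. (The estimate $O(n^m)$ stated there counts only the marked sets.) One factor of $n$ is unnecessary.

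**Theorem 1.** *Under (T1), a game with $n\ge2$ vertices and finite budget $m\ge1$ has a what-if encoding by a reachability game with at most $6n^{m+1}$ positions. For fixed $m$, its winner can be found in time $O(n^m|G|)$.*

*Proof.* While the marked set $T$ has fewer than $m$ elements, record the traveler's location $t$, the saboteur's location, the set $T$, and the turn. Once $|T|=m$, the saboteur has no further effect, so record only $(t,T)$ and let Max make all moves. Max may move only to unmarked vertices. Label each position by $t$, and make the positions with $t\in F$ targets.

There are at most $2n^2\cdot2n^{m-1}+n\cdot n^m\le6n^{m+1}$ positions. Each $T$ with $|T|<m$ contributes at most $n|E_T|+4n|E_B|$ moves, and each $T$ with $|T|=m$ contributes at most $|E_T|$. Reachability games are solvable in linear time. ∎

### B. Enforcing a protocol

Both lower bounds on the exponent use one family of networks. We describe it through an intermediate game in which the saboteur's location restricts the traveler's moves.

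**Definition 4 (Protocol).** A protocol consists of the following data.

- Finite directed graphs on disjoint sets $P$ and $Q$ of traveler and saboteur *states*, each with an initial state. Every state of $Q$ has a successor.
- A set $R\subseteq P\times Q$ of *forbidden pairs*, given as a union of nonempty rectangles $P_j\times Q_j$.
- A set of non-initial states of $Q$, called *cells*.
- A set of non-initial sinks of $P$, called *exits*. Each exit is either *free* or *attached* to a cell.

In one step, the traveler moves to a successor $p$ with $(p,b)\notin R$, where $b$ is the saboteur's current state. Then the saboteur moves to a successor of $b$. The play ends after a step in which the traveler enters an exit. He wins unless that exit is attached to a cell she has visited. He loses all plays in which he enters no exit.

To turn a protocol into a network, first add two free exits, the *escapes*. They are successors of every non-exit state of $P$ and are forbidden against all of $Q$. This adds one rectangle and does not change the winner. Then build the network as follows.

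1. Replace each state $s$ by a path $s^1\to s^2\to s^3$, and each transition $s\to u$ by an edge $s^3\to u^1$. These edges go in $E_T$ for $P$ and in $E_B$ for $Q$. Each player starts at the third vertex of the initial state.
2. Add a final vertex $v_f$. For a free exit $p$, add $p^3\to v_f$ to $E_T$. For an exit $p$ attached to a cell $z$, add $p^3\to z^1\to v_f$ to $E_T$.
3. For each rectangle add a *hub* $w_j$, with saboteur edges $b^3\to w_j$ for $b\in Q_j$ and $w_j\to p^3$ for $p\in P_j$.
4. Add a saboteur loop at every vertex that has no outgoing saboteur edge.

**Proposition 1.** *If the traveler wins the protocol, he wins the resulting sabotage game for every budget and observation function. The converse holds in each of these cases:*

*(a) the budget exceeds the number of cells visited in any play of the protocol;*

*(b) the budget is at least one and the observation is (T2) or (T3).*

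*Proof.* Three rounds simulate one step. Suppose the traveler follows a winning protocol strategy. Until the saboteur enters a hub, the only vertices of his graph that she can mark are the vertices $z^1$ of cells she has visited. His strategy avoids those.

She can enter a hub $w_j$ only from some $b^3$ with $b\in Q_j$. If he has already left the path of an exit, he then reaches $v_f$. Otherwise he has just entered some $p^1$ with $(p,b)\notin R$, so $p\notin P_j$. Her next move takes her to some $u^3$ with $u\ne p$, where she stays forever. He reaches $p^3$ safely. If $p$ is an exit, he continues to $v_f$. Otherwise he takes an escape different from $u$.

For the converse, suppose he does not win the protocol. It is a reachability game with perfect information, so the saboteur has a winning strategy, and she follows it. Suppose he enters $p^1$ while she is at $b^3$, with $(p,b)\in P_j\times Q_j$. She moves to $w_j$, he must move to $p^2$, and she moves to $p^3$ and marks it. Thus one spare mark defeats any forbidden move.

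In case (a), she also marks $z^1$ whenever she visits a cell $z$. She always has a spare mark, so she wins.

In case (b), fix a traveler strategy and first let her play without marking cells. If he wins this play, he does so through an exit $p$ attached to a cell $z$ that she visited. Let her repeat the same moves, now marking $z^1$ on her first visit. His observations are unchanged until he reaches $p^3$, whose only successor is $z^1$. He therefore loses the second play. ∎

### C. Storing $m+1$ words with $m$ marks

Let $d\ge2$ and $q=2^\ell$. A *word* is an element of $\{0,1\}^\ell$. A *scanner* $\varphi$ maps a tuple $g=(g_0,\dots,g_{d-1})$ of words to a word, as follows. It starts with an accumulator $a=g_0$ and reads the bits of $g_1,\dots,g_{d-1}$ in order. At each bit it updates $a$ by a function of $a$, the bit, and the bit's index. Its output is the final value of $a$.

Given scanners $\varphi_1,\dots,\varphi_k$, let $U=\{1,\dots,k\}\times\{0,1\}^\ell$ and
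$$X_g=\{(i,\varphi_i(g)):1\le i\le k\}.$$
Call $X\subseteq U$ *good* if it contains $X_g$ for some $g$.

**Proposition 2.** *There is a network of size $q(dk\ell)^{O(1)}$ containing $U$ as a set of vertices, such that for every $X\subseteq U$ the traveler wins under the query $U\setminus X$ exactly when $X$ is good. This holds for every budget at least $d-1$ and every observation function. It also holds for every positive budget under (T2) or (T3).*

*Proof.* We give a protocol in which the traveler's state holds $g_0$, the saboteur's state holds $g_1$, and cells hold the other $d-2$ words. The non-exit states of Stages 1–3 also record the step number. Pairs are allowed unless we forbid them. We write $a[r]$ for bit $r$ of a word $a$.

*Stage 1 [Committing to $g_{d-1},\dots,g_1$].* For each $h=d-1,\dots,1$, there are two steps.

In the first step, the traveler moves to a state holding a word $g_h$ of his choice. The saboteur moves to a state $\langle h,a\rangle$, for a word $a$ of her choice. This state is a cell if $h\ge2$.

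In the second step, he either moves to an idle state, forgetting $g_h$, or takes one of the free exits $\mathrm{object}(h,r,g_h[r])$. The exit $\mathrm{object}(h,r,\beta)$ is allowed only against states $\langle h,a\rangle$ with $a[r]\ne\beta$. She then moves to an idle state. She forgets $a$ if $h\ge2$, and keeps it through Stages 2 and 3 if $h=1$.

He can object exactly when $a\ne g_h$. We may therefore assume that she copies every word correctly.

*Stage 2 [Selecting a scanner].* He moves to a state holding a word $g_0$ of his choice. She adds an index $i\le k$ of her choice to her state. In the next step he adds an index to his state, which is forbidden against her states holding a different index. She idles.

*Stage 3 [Running the scanner].* There is one step for each bit position $(h,r)$ of $g_1,\dots,g_{d-1}$. He declares a bit $\beta$ and moves to a state $(h,r,\beta,i,a)$, where $a$ is the accumulator of $\varphi_i$ updated with $\beta$. For $h=1$, this state is forbidden against her states with $g_1[r]\ne\beta$. She then idles or, if $h\ge2$, may move to a single state called *challenge*.

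After the last bit, he has a transition to the free exit $(i,a)$. These exits, and all his other states in Stage 3, are forbidden against *challenge*.

*Stage 4 [Answering a challenge].* Each state $(h,r,\beta,i,a)$ with $h\ge2$ has a transition to $\mathrm{claim}(h,r,\beta)$, which is allowed only against *challenge*. From *challenge*, she moves to a state $\mathrm{ask}(z)$ for any cell $z$, and loops there. From $\mathrm{claim}(h,r,\beta)$, he has transitions to the following exits.

- For each cell $z$, an exit attached to $z$, allowed only against $\mathrm{ask}(z)$.
- A free exit $\mathrm{dismiss}(h,r,\beta)$, forbidden exactly against the states $\mathrm{ask}(\langle h,a\rangle)$ with $a[r]\ne\beta$.

Suppose a challenged bit is true. Either he can dismiss, or she has asked for a cell $\langle h,a\rangle$ with $a\ne g_h$, which she has not visited. He wins in both cases. If the bit is false, she asks for $\langle h,g_h\rangle$ and wins.

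It follows that he must declare true bits, that she loses by challenging them, and that an unchallenged play leads to the exit $(i,\varphi_i(g))$. He chooses $g$ before she chooses $i$. Hence, if we remove the transitions into the exits in $U\setminus X$, he wins exactly when $X$ is good.

There are $q(dk\ell)^{O(1)}$ states and transitions. Indeed, each state holds at most one word, and a new word is chosen freely only from a state that holds none.

There are $(dk\ell)^{O(1)}$ rectangles. Apart from the rule for attached exits, each rule needs one rectangle per value of $(h,r,\beta,i)$. The rule for attached exits needs one rectangle for the states other than the ask states. It also forbids pairs with different cell names, which takes two rectangles per bit of a name.

The network therefore has size $q(dk\ell)^{O(1)}$. Identify $(i,a)\in U$ with the first vertex of the exit $(i,a)$. A play visits at most $d-2$ cells, so Proposition 1 completes the proof. ∎

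### D. Arbitrary algorithms

SETH [6] implies that, for every $\delta>0$, satisfiability of CNF formulas with $\nu$ variables and $k$ clauses cannot be decided in time $2^{(1-\delta)\nu}(\nu k)^{O(1)}$.

**Theorem 2.** *Fix $m\ge1$ and $\eta>0$. Unless SETH fails, no algorithm decides the winner of games with budget $m$ under (T1) in time $O(|G|^{m+1-\eta})$.*

*Proof.* Assume $\eta\le1$ and put $d=m+1$. Split the variables of a formula into $d$ words of length $\ell=\lceil\nu/d\rceil$, padding if necessary. Let $\varphi_i$ output $1^\ell$ if clause $i$ is satisfied and $0^\ell$ otherwise. This is a scanner: from its first update onward, the accumulator records whether $g_0$ and the bits read so far satisfy the clause.

The set $X=\{(i,1^\ell):i\le k\}$ is good exactly when the formula is satisfiable. The network of Proposition 2, with $U\setminus X$ compromised, can be built in time $2^{\nu/d}(\nu k)^{O(1)}$. The assumed algorithm would then decide satisfiability in time $2^{(1-\eta/d)\nu}(\nu k)^{O(1)}$. ∎

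## IV. Bounding the size of every what-if encoding

Fix $d\ge2$ and $\ell\ge1$. Put
$$q=2^\ell,\qquad k=20d^2\ell,\qquad \varepsilon=q^{-10d},$$
and assume $q\ge4k$. Identify words with elements of the field $\mathbb F_q$ through a basis over $\mathbb F_2$. Choose distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_q$ and define
$$\varphi_i(g)=g_0+g_1\alpha_i+\dots+g_{d-1}\alpha_i^{d-1}.$$
These maps are scanners, because each bit equal to one adds a fixed field element to the accumulator. Goodness is now Andreev's polynomial function [7], [9]. By interpolation, for uniformly random $g$ and any $A\subseteq U$,
$$\Pr[A\subseteq X_g]\le q^{-\min(|A|,d)}.\tag{1}$$

Let $\mathcal A$ be a what-if encoding of a game from Proposition 2, with $S$ positions and initial position $v_0$. We will prove
$$S\ge\left(\frac{q}{12k^2}\right)^d.\tag{2}$$
We may assume $S\le q^d$.

Erase the labels outside $U$. Let $L_v$ be the set containing the label of position $v$, or the empty set if it has none. Write $\mathcal A[X]$ for $\mathcal A-(U\setminus X)$. Thus Max wins $\mathcal A[X]$ exactly when $X$ is good.

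The proof uses the approximation method [8], [9]. That method normally approximates the gates of a circuit in order, but an arena has cycles and a condition on infinite plays. We approximate the whole arena by a second game instead.

### A. Closed families

Call a subset of $U$ *small* if it has at most $2d$ elements. Since $|U|\le q^2$, the number $M$ of small sets is at most $q^{4d}$.

Let $Y\subseteq U$ contain each element independently with probability $1-1/(4d)$. Each small set lies in $Y$ with probability at least $1/2$, and
$$\Pr[Y\text{ is good}]\le q^de^{-k/(4d)}=2^{d\ell}e^{-5d\ell}<1/2.\tag{3}$$

A family $\mathcal B$ of small sets is *closed* if it includes every small set $A$ such that
$$\Pr[A\cup Y\text{ contains no member of }\mathcal B]\le\varepsilon.$$
Repeatedly adding such sets produces the least closed family containing $\mathcal B$, denoted $\mathrm{cl}(\mathcal B)$. Closure preserves inclusion of families. A closed family includes all small supersets of its members.

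**Proposition 3.** *The probability that $Y$ contains a member of $\mathrm{cl}(\mathcal B)$ but no member of $\mathcal B$ is at most $M\varepsilon$.*

*Proof.* On this event, let $A$ be the first added set that lies in $Y$. Then $A\cup Y=Y$ contains no member of the family as it stood before $A$ was added. For each of the at most $M$ added sets, this has probability at most $\varepsilon$. ∎

The next bound holds for a whole chain of families, whatever its length.

**Proposition 4.** *Fix a chain of closed families, a small set $A$, and $j\ge1$. At most $k^j$ sets $B\supseteq A$ with $|B\setminus A|=j$ are, in some family of the chain, inclusion-minimal among the members containing $A$.*

*Proof.* Arrange the chain in increasing order. List the sets in question in the order in which they first appear, breaking ties arbitrarily. Each is already minimal among the members containing $A$ in the family where it first appears.

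We claim that every $I\supseteq A$ with $|I\setminus A|\le j$ lies in at most $k^{j-|I\setminus A|}$ listed sets. The case $I=A$ is the proposition.

Suppose that $B$ is the first listed set to cause a violation, and that it does so at $I$. Then $r=|B\setminus I|\ge1$. Exactly $k^r$ earlier sets contain $I$, and any element outside $I$ lies in at most $k^{r-1}$ of them. A greedy choice gives at least $k/r\ge k/(2d)$ of these sets that are pairwise disjoint outside $I$.

Each chosen set lies in $I\cup Y$ with probability at least $1/2$, independently of the others. The probability that none does is at most $2^{-k/(2d)}=\varepsilon$. All of them belong to the closed family in which $B$ first appears, so $I$ belongs to it too. This contradicts the minimality of $B$. ∎

### B. The approximating game

Define an arena $\mathcal H$ with the same objective as $\mathcal A$. For each position $v$ of $\mathcal A$, it has three kinds of positions.

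1. At $\langle v,A\rangle$, where $A$ is small, Max chooses a nonempty family $\mathcal B$ of small sets with $A\in\mathrm{cl}(\mathcal B)$ and moves to $\langle v,\mathcal B\rangle$. The choice $\{A\}$ is always available.
2. At $\langle v,\mathcal B\rangle$, Min chooses $B\in\mathcal B$ and moves to $[v,B]$. There is such a position for every nonempty family of small sets.
3. If $L_v\not\subseteq B$, then $[v,B]$ is a dead end of Max. Otherwise it belongs to the owner of $v$, and each move $v\to u$ of $\mathcal A$ gives a move $[v,B]\to\langle u,B\rangle$ of the same color.

Moves of the first two kinds are blank. The initial position is $\langle v_0,\emptyset\rangle$. By Definition 2, an infinite play of $\mathcal H$ has the same winner as its projection to $\mathcal A$, and one player has a positional winning strategy in $\mathcal H$.

**Proposition 5.** *Min has a positional winning strategy in $\mathcal H$.*

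*Proof.* Otherwise Max has one, say $\sigma$. It selects one family at each of the $SM$ positions $\langle v,A\rangle$. Call $Y$ *faithful* if, for all $v$ and all small $A\subseteq Y$, the family selected at $\langle v,A\rangle$ has a member contained in $Y$.

By Proposition 3, $Y$ fails to be faithful with probability at most $SM^2\varepsilon\le q^{-d}<1/2$. By (3), some faithful $Y$ is not good.

Max can win $\mathcal A[Y]$ by simulating $\sigma$. He copies Min's real moves into $\mathcal H$, and at each position $\langle v,\mathcal B\rangle$ he chooses on her behalf a member contained in $Y$. Faithfulness makes this possible at every step. The simulated play never reaches a dead end of Max, so all labels encountered lie in $Y$, and he wins the real play. This is impossible because $Y$ is not good. ∎

Fix a positional winning strategy $\tau$ for Min in $\mathcal H$, defined at all her positions that have a move. We will turn it into a winning strategy in $\mathcal A[X]$ for every $X$ that contains no set from a short list.

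*Stage 1 [Ordering the small sets].* For each $v$, let $\mathcal B^v_1$ be the family of all small sets. Let $B^v_i$ be the set chosen by $\tau$ at $\langle v,\mathcal B^v_i\rangle$, and put $\mathcal B^v_{i+1}=\mathcal B^v_i\setminus\{B^v_i\}$. This lists all small sets as $B^v_1,\dots,B^v_M$.

For $X\subseteq U$, let $i(v,X)$ be the largest $i$ with $B^v_i\subseteq X$. It exists because the empty set is listed. Say that a small set $A$ *serves $X$ at $v$* if
$$A\subseteq X\quad\text{and}\quad A\in\mathrm{cl}\big(\mathcal B^v_{i(v,X)}\big).$$
The set $B^v_{i(v,X)}$ serves $X$ at $v$. So does every small subset of $X$ that contains a serving set.

Suppose $A$ serves $X$ at $v$. Any small $B\subseteq X$ equals $B^v_i$ for some $i\le i(v,X)$, and therefore $A\in\mathrm{cl}(\mathcal B^v_i)$. Max can move from $\langle v,A\rangle$ to $\langle v,\mathcal B^v_i\rangle$, where $\tau$ chooses $B$. In other words, against $\tau$, Max can *steer* the play from $\langle v,A\rangle$ to $[v,B]$ for any small $B\subseteq X$.

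*Stage 2 [Listing the exceptions].* The families $\mathrm{cl}(\mathcal B^v_i)$ form a chain. Let $\mathcal K(v,A)$ consist of the sets $B\supsetneq A$ that are minimal among the members containing $A$ in some family of this chain. Proposition 4 bounds their number for each size.

For a position $v$ of Min that has a move, and a small set $A\supseteq L_v$, let $u(v,A)$ be the position of $\mathcal A$ to which $\tau$ moves from $[v,A]$.

The following sets are *exceptional*.

- **(E1)** The members of $\mathcal K(v_0,\emptyset)$ of size less than $d$.
- **(E2)** For each $v$, the members of $\mathcal K(v,\emptyset)$ of size at least $d$.
- **(E3)** For each position $v$ of Min that has a move, the sets of size at least $d$ that end a sequence $L_v=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_t$ with $A_{s+1}\in\mathcal K(u(v,A_s),A_s)$ for all $s<t$.

**Proposition 6.** *Every good set contains an exceptional set.*

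*Proof.* Let $X$ contain no exceptional set. We show that Min wins $\mathcal A[X]$.

At each position $u$, choose an inclusion-minimal set $K_u$ serving $X$. It is empty or belongs to $\mathcal K(u,\emptyset)$. By (E2), $|K_u|<d$. By (E1), $K_{v_0}=\emptyset$. Min simulates a play of $\mathcal H$ with the following invariant, which holds initially.

> **Invariant:** When the real play is at $v$, the simulated play agrees with $\tau$ and is at $\langle v,A\rangle$ for some $A$ that serves $X$ at $v$.

If $L_v\not\subseteq X$, or if $v$ is a dead end of Max, then Min has won. Otherwise there are two cases.

Suppose Max owns $v$ and moves to $u$. In the simulation, steer to $[v,L_v\cup K_u]$ and copy his move. The set $L_v\cup K_u$ is small and serves $X$ at $u$.

Suppose Min owns $v$. She has a move, since otherwise steering to $[v,L_v]$ would defeat $\tau$. We find a set $B$ with $L_v\subseteq B\subseteq X$ that serves $X$ at $u(v,B)$.

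Start with $A_0=L_v$, which has size less than $d$. Given $A_s\subseteq X$ of size less than $d$, put $u=u(v,A_s)$. If $A_s$ serves $X$ at $u$, take $B=A_s$. Otherwise, note that $A_s\cup K_u$ is small and serves $X$ at $u$. Let $A_{s+1}$ be a minimal set between $A_s$ and $A_s\cup K_u$ that serves $X$ at $u$. Then $A_{s+1}\in\mathcal K(u,A_s)$, and (E3) gives $|A_{s+1}|<d$. The sets grow strictly, so the process finds $B$.

Min now steers the simulation to $[v,B]$ and makes the move prescribed by $\tau$ in both plays. This restores the invariant.

The real play never ends at a dead end of Min. If it is infinite, she wins it because $\tau$ wins the simulated play. ∎

*Stage 3 [Counting].* By Proposition 4 and (1), the fraction of tuples $g$ for which $X_g$ contains a set of type (E1) is at most
$$\sum_{j=1}^{d-1}(k/q)^j\le1/3.$$

For a fixed $v$, there are at most $k^j$ sets of type (E2) and size $j$. There are at most $(2k)^j$ sets of type (E3) and size $j$. To see this, choose the sizes of the increments $A_{s+1}\setminus A_s$, in at most $2^j$ ways. The set $A_s$ determines $u(v,A_s)$, so Proposition 4 leaves at most $k^r$ choices for an increment of size $r$.

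The total number of sets of these two types is therefore at most
$$S\sum_{j=d}^{2d}\big(k^j+(2k)^j\big)\le4S(2k)^{2d}.$$
Each has at least $d$ elements, so it lies in $X_g$ for at most one $g$. Every $X_g$ is good, and Proposition 6 gives
$$\tfrac23\,q^d\le4S(2k)^{2d}.$$
Since $6\le3^d$, this proves (2).

### C. The lower bound

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all integers $m\ge1$ and $N\ge4$ with $N\ge(m\log N)^C$, there is a sabotage game of size at most $N$, with budget $m$ and observation (T1), all of whose what-if encodings have at least*
$$\left(\frac{N}{(m\log N)^C}\right)^{m+1}$$
*positions.*

*Proof.* Put $d=m+1$. With $k=20d^2\ell$, the network of Proposition 2 has size at most $2^\ell(d\ell)^{C_0}$ for an absolute constant $C_0$. Choose the largest integer $\ell$ with $2^\ell\le N/(d\log N)^{C_0}$. Then
$$q>\frac{N}{2(d\log N)^{C_0}},\qquad k\le20d^2\log N.$$
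We have $d\le2m$ and $m\log N\ge2$. A sufficiently large $C$ therefore ensures $\ell\ge1$, $q\ge4k$, and $q/(12k^2)\ge N/(m\log N)^C$. The network has size at most $N$, and (2) gives the bound. ∎

For fixed $m$, Theorems 1 and 3 differ by a polylogarithmic factor. For all budgets $m=N^{o(1)}$, they show that the worst-case size of a smallest encoding is $N^{(1+o(1))(m+1)}$.

**Corollary 1.** *There is a constant $\delta>0$ such that, for all large $N$, some games of size at most $N$ need $2^{N^\delta}$ positions in every what-if encoding. This holds with an unlimited budget under any of (T1)–(T3), and with budget one under (T2) or (T3).*

*Proof.* Take the network of Theorem 3 for $m=\lfloor N^{1/(2C)}\rfloor$. The base of the power is at least two for large $N$. By Proposition 2, the queries $D\subseteq U$ have the same answers in all the stated settings, and the proof of (2) uses only those queries. ∎

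**Remark 2.** The gadgets in [1] also let the saboteur catch the traveler. If sharing a vertex with her counts as a loss, then for fixed $m$ the exponent $m+1$ in Table I becomes $m+2$.

For the upper bounds, keep her location in every position. For the lower bounds, she defeats a forbidden move by occupying $p^3$, so she needs no spare mark and we can take $d=m+2$. The traveler's winning strategy never meets her. In particular, he enters a cell only after she has reached an ask state, from which no cell is reachable. Under this rule, the arena of [1] is itself optimal up to a polylogarithmic factor.

## V. A tight bound on the number of rounds

The second solution method of [1] unrolls the game into a quantified Boolean formula, with two quantifier blocks per round. Their cubic bound allows a pair of locations to recur each time the marked set grows. Optimal play never needs such a repetition.

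**Theorem 4.** *Suppose that the budget is unlimited, or that it is positive and the observation is (T2). If the traveler wins a game with $n$ vertices, he can win within $n^2$ rounds. In both settings, there are games of size $O(n)$ that he wins but for which he needs $\Omega(n^2)$ rounds.*

*Proof.* Consider the *greedy game*, in which the saboteur has an unlimited budget and marks every vertex she can. Its marks are determined by the visible moves, so it has perfect information.

A winning strategy for the greedy game wins the original game equally fast, because the real marks form a subset of the greedy ones. Conversely, a winning strategy for the original game wins the greedy game. This is immediate for an unlimited budget. Under (T2), if he ever entered a greedily marked vertex, she could mark that vertex alone without changing his observations.

In the greedy game, let $r(t,b,T)$ be the least number of rounds in which he can force a win from locations $t,b$ and marked set $T$. If $T\subseteq T'$, then
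$$r(t,b,T)\le r(t,b,T'),$$
since he can play as though $T'$ were marked. Under an optimal strategy, $r$ strictly decreases in every round, while $T$ never shrinks. No two rounds can therefore start with the same pair $(t,b)$. This proves the upper bound.

For the lower bound, take a protocol without cells. The two graphs are directed cycles on $\mathbb Z_n$ and $\mathbb Z_{n+1}$, both starting at $0$. The traveler's state $0$ also leads to a free exit, which is forbidden against every saboteur state except $1$. The pair $(0,1)$ first occurs after $n^2$ steps.

The resulting network has size $O(n)$, and the traveler wins by Proposition 1. The saboteur can follow her cycle and defeat any forbidden move with one mark. Against this strategy he needs more than $n^2$ rounds. ∎

## VI. Related work

Sabotage games are due to van Benthem [2], and Löding and Rohde proved them PSPACE-hard [3]. Brihaye et al. study a quantitative version with a budget that can be redistributed, and obtain polynomial time for fixed budgets [13]. Gierasimczuk and Thoft study sabotage games from temporal and epistemic perspectives [14]. For the model of [1], we know of no earlier lower bound on the exponent or on the size of encodings.

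For cops and robbers, Brandt, Pettie, and Uitto prove SETH lower bounds whose exponent grows with the number of cops [15]. Theorem 2 uses the standard splitting of variables into blocks, as in Pătraşcu and Williams [16]. Its specific ingredient is the storage of $m+1$ blocks with one saboteur and $m$ marks. Forcing long plays through cycles of coprime lengths is also a familiar idea; see the capture-time bounds in [17].

Pauly studies Boolean functions defined by games on graphs and identifies them with the monotone functions [18]. What-if encodings are representations of this kind. For reachability objectives they are essentially monotone circuits with cycles, whose connection to the approximation method is known [19].

The approximation method is due to Razborov [8]. Our hard function is Andreev's [7]. Alon and Boppana analyzed it, and also obtained nearly tight polynomial bounds for cliques of fixed size [9]. The probabilistic closure follows Rossman [10] and Cavalar, Kumar, and Rossman [11], and Proposition 4 adapts the usual sunflower argument. Extracting an order from a positional strategy by offering every possible set of choices is an idea of Ohlmann [12]. Section IV combines these tools so that neither the objective nor the number of moves costs anything in the exponent.

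Choudhury, Limaye, Sreenivasaiah, and Srinivasan prove nearly tight monotone circuit lower bounds for a monotone form of orthogonal vectors [20]. Like Theorem 3, their result confirms in a restricted model an exponent predicted by SETH.

## VII. Conclusion

With visible deletions, each unit of the saboteur's budget multiplies the worst-case size of a what-if encoding by nearly the size of the network. Passing to parity or mean-payoff games does not reduce this cost. Under SETH, no other algorithm achieves a smaller exponent for any fixed budget.

Our hard networks are directed and sparse, and they restrict the saboteur's movement. We do not determine the exponent when she can move freely. We also leave open whether the $O(n^{m+2})$ running time that Theorem 1 gives on dense networks can be improved.
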